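\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,mathtools,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\KL}[2]{\operatorname{KL}(#1\,\|\,#2)}
\newcommand{\Ren}[3]{\operatorname{D}_{#1}(#2\,\|\,#3)}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\Vol}{\operatorname{Vol}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Worst}{\mathfrak{D}}
\newcommand{\av}[1]{\langle #1\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{asu}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Sharp Perturbation Bounds for Spherical Hellinger--Kantorovich Flows\\ and Concentrated Differential Privacy at All Times}
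\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The spherical Hellinger--Kantorovich (SHK) gradient flow of the KL divergence, or birth-death Langevin dynamics, samples a Gibbs distribution by diffusing and reweighting mass. Consider two such flows with a common initialization. Let the difference of their potentials have oscillation at most $\Delta$, and let the initial log-density have oscillation at most $R$ relative to each target. Mustafi and Mukherjee bounded the log-likelihood ratio and the R\'enyi divergences at time $t$ by $\Delta+2Re^{-t}$, which does not vanish with $\Delta$. Under the same hypotheses, we bound the R\'enyi divergence of every order $\alpha\ge1$ by $\frac{\alpha}{8}\Delta^2(1+e^{-t}+132Re^{-t})^2$. The bound is dimension-free and uses neither gradient sensitivity nor a functional inequality. For $t\ge1$ and $\Delta\le1\le R$, we determine the worst-case divergence up to absolute constants when $\alpha\le1/\Delta$, and up to a factor depending only on $t$ for all $\alpha$. The worst-case pointwise log-likelihood ratio tends to exactly $Re^{-t}$ as $\Delta\to0$. For the exponential mechanism, these results give concentrated and approximate differential privacy at every runtime, with parameters that vanish with the sensitivity.
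\end{abstract}

\section{Introduction}

Many tasks in statistics and machine learning require a sample from a Gibbs density $\pi\propto\exp(-V)$ whose normalizing constant is unavailable. One approach is to run a gradient flow of $\rho\mapsto\KL{\rho}{\pi}$ for a finite time. In the spherical Hellinger--Kantorovich (SHK), or Wasserstein--Fisher--Rao, geometry \citep{kv}, this flow is the birth-death Langevin dynamics of \citet{lln}. Its reaction term moves mass between modes without crossing the barriers that separate them. The same term makes the evolution nonlinear.

This paper concerns the dependence of the flow on $V$. Let $\rho_t$ and $\rho'_t$ be the flows for two potentials $V$ and $V'$, started from one density $\rho_0$. Suppose that $V-V'$ has oscillation at most $\Delta$, and that $\log(\rho_0/\pi)$ and $\log(\rho_0/\pi')$ have oscillation at most $R$. The main theorem of \citet[Theorem~1]{mm} gives, for the R\'enyi divergence of any order $\alpha>1$,
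\begin{equation}\label{eq:MM}
\Ren{\alpha}{\rho_t}{\rho'_t}\le\Big\|\log\frac{\rho_t}{\rho'_t}\Big\|_\infty\le\Delta+2Re^{-t}.
\end{equation}
Their proof compares each flow with its own target. The term $2Re^{-t}$ is therefore present however small the perturbation is, and \eqref{eq:MM} is small only once both flows have converged.

We compare the two flows directly. Under the same hypotheses we show that, at every time,
\begin{equation}\label{eq:intro}
\Ren{\alpha}{\rho_t}{\rho'_t}\le C\alpha\,\Delta^2\,(1+Re^{-t})^2
\end{equation}
with an explicit absolute constant $C$ (Theorem~\ref{thm:renyi}). Examples on the circle show that the dependence on each of $\alpha$, $\Delta$, $R$ and $t$ is optimal (Theorem~\ref{thm:lower}). The pointwise ratio behaves differently. As $\Delta\to0$, the coefficient $2$ in \eqref{eq:MM} can be lowered to $1$, and no further (Theorems~\ref{thm:point} and~\ref{thm:lower}).

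There are two difficulties. The equation contains $\nabla V$, while nothing is assumed about $\nabla(V-V')$, so a Girsanov argument gives no bound. Also, the flow is not a Markov semigroup: the reaction can turn a region of mass $e^{-cR}$ into one of mass $1/2$, so errors in the far tails matter. We linearize in the potential and test against the solution of the adjoint equation. After an integration by parts, the perturbation appears undifferentiated, at the price of a time derivative of the log-density. The main step is to bound the resulting time integral, with no logarithmic loss at short or long times, by the relative entropy of the test measure.

The application is to differential privacy (DP). The exponential mechanism \citep{mt} releases a sample from $\pi_D\propto\exp(-V_D)$, where the potential depends on a dataset $D$. Its privacy rests only on the size $\Delta$ of the change in $V_D$ when one record is replaced. By \eqref{eq:intro}, the SHK sampler inherits a guarantee of the same kind at any fixed runtime, with $\Delta$ replaced by a constant multiple of $\Delta(1+Re^{-t})$.

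\paragraph{Related works}
Convergence of the SHK flow to its target is studied by \citet{lln}, \citet{lsw} and \citet{cp}. For Langevin dynamics, finite-time privacy bounds in terms of gradient sensitivity and log-Sobolev constants appear in \citet{cys} and \citet{bkpp}. Stability of linear symmetric diffusion semigroups on $\mathbb R^d$ under rough changes of uniformly elliptic coefficients was established by \citet{cqhz}. For the exact exponential mechanism, the R\'enyi bound $\alpha\Delta^2/8$ is due to \citet{cr}.

Several of our tools come from elsewhere. Testing a Hamilton--Jacobi equation against the adjoint of its linearization is the nonlinear adjoint method of \citet{evans}. It is applied to the time derivative of the solution by \citet{cgmt}, and entropy estimates for the adjoint density appear, for example, in \citet{qi}. For linear reversible semigroups, \citet[Lemma~3.1]{lll} control the time derivative by the entropy dissipation. Our Lemma~\ref{lem:H} has a similar purpose and a different proof. The duality between sub-Gaussian and entropy bounds is that of \citet{bg}, and the facts we use about R\'enyi divergences are in \citet{veh}. Our examples rely on the classical reduction of a diffusion with high barriers to a jump process, see \citet{psv}. We prove the version we need.

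The closest work is \citet{mm}, which to our knowledge contains the best previous perturbation bounds for SHK flows. We keep its setting and use its oscillation estimate. Besides \eqref{eq:MM}, it proves KL bounds under gradient sensitivity, made uniform in time by a log-Sobolev inequality. Those bounds also contain initialization terms that persist when $V=V'$.

\section{Notation}

Throughout, $\Theta$ is a compact connected Riemannian manifold without boundary, such as a flat torus. This is how we read the boundaryless compact domain of \citet{mm}. No constant depends on $\Theta$ or on its dimension. Measures are identified with their densities with respect to the volume $d\theta$, and $\osc f=\sup f-\inf f$. For $1<\alpha<\infty$,
\[
\Ren{\alpha}{\rho}{\rho'}=\frac1{\alpha-1}\log\int\Big(\frac{\rho}{\rho'}\Big)^{\alpha-1}d\rho .
\]
We set $\Ren{1}{\rho}{\rho'}=\KL{\rho}{\rho'}=\int\log(\rho/\rho')\,d\rho$ and $\Ren{\infty}{\rho}{\rho'}=\sup\log(\rho/\rho')$. The Laplacian is written $\nabla\cdot\nabla$, so that $\Delta$ always denotes the size of the perturbation. The letters $c$ and $C$ without subscripts denote positive absolute constants, which may change from line to line.

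\section{SHK gradient flows in Hamilton--Jacobi form}\label{sec:HJ}

The SHK gradient flow with target $\pi\propto e^{-V}$ is
\begin{equation}\label{eq:SHK}
\partial_\tau\rho_\tau=\nabla\cdot(\nabla\rho_\tau+\rho_\tau\nabla V)-\rho_\tau\Big(\log\frac{\rho_\tau}{\pi}-\KL{\rho_\tau}{\pi}\Big).
\end{equation}
The nonlocal term can be removed. Let $Lf=\pi^{-1}\nabla\cdot(\pi\nabla f)$ and put $s_\tau=\log(\rho_\tau/\pi)+a(\tau)$, where $\dot a=-a-\KL{\rho_\tau}{\pi}$ and $a(0)$ is arbitrary. By direct computation, $u=e^s$ and $S=e^\tau s$ satisfy
\begin{equation}\label{eq:HJ}
\partial_\tau u=Lu-u\log u,\qquad \partial_\tau S=LS+e^{-\tau}|\nabla S|^2 .
\end{equation}
Conversely, a positive solution $u$ gives a solution $\rho_\tau\propto u_\tau\pi$ of \eqref{eq:SHK}. The maximum principle yields the oscillation estimate of \citet{mm}:
\begin{equation}\label{eq:max}
\min S_0\le S_\tau\le\max S_0,\qquad\text{and hence}\qquad\Big|\log\frac{\rho_\tau}{\pi}\Big|\le e^{-\tau}\osc S_0 .
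\end{equation}
The linearization of the equation for $S$ is the operator
\begin{equation}\label{eq:D}
\cD=\partial_\tau-\cA,\qquad \cA=L+2\nabla s\cdot\nabla .
\end{equation}

\section{Main Perturbation based Results}\label{sec:main}

Let $V,V'\in C^2(\Theta)$ have Gibbs densities $\pi,\pi'$. Let $\rho_t,\rho'_t$ be the corresponding solutions of \eqref{eq:SHK}, with $\rho_0=\rho'_0$. We assume that they are strictly positive and belong to $C^{1,2}([0,T]\times\Theta)$ for every $T$. Our two standing assumptions, recorded as Assumptions~\ref{as:pot} and~\ref{as:init} in Section~\ref{app:ass} of the Appendix, are
\[
\osc(V-V')\le\Delta,\qquad \max\Big\{\osc\log\frac{\rho_0}{\pi},\ \osc\log\frac{\rho_0}{\pi'}\Big\}\le R .
\]
The results are stated in terms of
\begin{equation}\label{eq:params}
r_t=Re^{-t},\qquad q_t=\min\{r_t,r_t^2\},\qquad \Lambda_t=\Delta\,(1+e^{-t}+132\,r_t).
\end{equation}

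\begin{theorem}[R\'enyi and KL stability]\label{thm:renyi}
Under Assumptions~\ref{as:pot} and~\ref{as:init}, for all $t\ge0$ and $1\le\alpha<\infty$,
\[
\Ren{\alpha}{\rho_t}{\rho'_t}\le\min\Big\{\frac{\alpha\Lambda_t^2}{8},\ \ 2\Lambda_t+162\,\alpha\Delta^2q_t\Big\}.
\]
\end{theorem}

The proof is in Section~\ref{app:renyi} of the Appendix.

\begin{remark}
For fixed $R$ and $\alpha$, the bound is $O(\Delta^2)$ uniformly in $t$. As $t\to\infty$, its first term tends to $\alpha\Delta^2/8$, the bound of \citet{cr} for exact samples. The case $\alpha=1$ is a time-uniform KL bound that needs neither the gradient sensitivity nor the log-Sobolev inequality assumed in \citet[Theorem~2]{mm}. We have not optimized the constants $132$ and $162$.
\end{remark}

We next consider the pointwise ratio.

\begin{theorem}[Pointwise stability]\label{thm:point}
Under Assumptions~\ref{as:pot} and~\ref{as:init}, for all $t\ge0$,
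\[
\Big\|\log\frac{\rho_t}{\rho'_t}\Big\|_\infty\le(1+e^{-t})\Delta+(1+26\Delta)\,r_t .
\]
If in addition $\|\nabla V-\nabla V'\|_\infty\le G$ (Assumption~\ref{as:grad}), then
\[
\Big\|\log\frac{\rho_t}{\rho'_t}\Big\|_\infty\le(1+e^{-t})\Delta+2G\min\big\{\sqrt{r_t},\ r_t\sqrt{t/2}\big\}.
\]
\end{theorem}

The proof is in Section~\ref{app:point}. To state the lower bounds, let $\Worst_\alpha(\Delta,R,t)$ be the supremum of $\Ren{\alpha}{\rho_t}{\rho'_t}$ over all smooth $V,V',\rho_0$ on the circle $\mathbb R/\mathbb Z$ that satisfy Assumptions~\ref{as:pot} and~\ref{as:init}.

\begin{theorem}[Lower bounds]\label{thm:lower}
\leavevmode
\begin{enumerate}
\item[(a)] If $t>0$ and $\Delta\le R$, then $\Worst_\infty(\Delta,R,t)\ge(1-e^{-t})\Delta+r_t$.
\item[(b)] If $t\ge1$, $\Delta\le1\le R$ and $1\le\alpha<\infty$, then
\[
\Worst_\alpha(\Delta,R,t)\ge c\,\min\big\{\alpha\Lambda_t^2,\ \Lambda_t+\alpha\Delta^2e^{-t}r_t,\ \Delta+r_t\big\}.
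\]
\end{enumerate}
\end{theorem}

The proof is in Section~\ref{app:lower}.

\begin{remark}\label{rem:sharp}
Theorem~\ref{thm:renyi} and \eqref{eq:MM} together give the upper bound
\[
C\min\big\{\alpha\Lambda_t^2,\ \Lambda_t+\alpha\Delta^2q_t,\ \Delta+r_t\big\}.
\]
It differs from (b) only in having $q_t$ in place of $e^{-t}r_t$. Hence, for $t\ge1$, $\Delta\le1\le R$ and $1\le\alpha\le1/\Delta$, we have up to absolute constants
\[
\Worst_\alpha(\Delta,R,t)\asymp\min\big\{\alpha\Delta^2(1+Re^{-t})^2,\ \Delta(1+Re^{-t})\big\}.
\]
For larger $\alpha$, the two bounds agree up to a factor $C\min\{e^t,R\}$. So at a fixed $t\ge1$, the worst case over all orders is $\min\{\alpha\Delta^2R^2,\ \Delta R+\alpha\Delta^2R,\ R\}$, with constants depending on $t$. In particular, \eqref{eq:MM} has the right size only when $\alpha$ is at least of order $\Delta^{-2}$.
\end{remark}

\begin{remark}\label{rem:pure}
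By Theorems~\ref{thm:point} and~\ref{thm:lower}(a), for $t>0$ and $\Delta\le R$,
\[
\big|\Worst_\infty(\Delta,R,t)-(\Delta+Re^{-t})\big|\le\Delta e^{-t}(1+26R).
\]
Thus $\Worst_\infty(\Delta,R,t)\to Re^{-t}$ as $\Delta\to0$. A pointwise bound that vanishes with the perturbation requires a further hypothesis, such as Assumption~\ref{as:grad}.
\end{remark}

\section{Application to Differential Privacy}

Datasets $D,D'$ are neighbors, written $D\sim D'$, if they differ in one record.

\begin{definition}[\citealp{dr,bs}]
A randomized mechanism $M$ is $(\varepsilon,\delta)$-DP if $\Pp(M(D)\in U)\le e^\varepsilon\,\Pp(M(D')\in U)+\delta$ for all $D\sim D'$ and all measurable $U$. It is $\eta$-zCDP (zero-concentrated DP) if $\Ren{\alpha}{M(D)}{M(D')}\le\alpha\eta$ for all $D\sim D'$ and all $1<\alpha<\infty$.
\end{definition}

Fix an initial density $\rho_0$ that does not depend on the data. Let $M_t(D)$ return one sample from the SHK flow $\rho_t^D$ with potential $V_D$.

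\begin{theorem}[DP guarantees at every runtime]\label{thm:DP}
Suppose that $V_D,V_{D'},\rho_0$ satisfy Assumptions~\ref{as:pot} and~\ref{as:init} for all $D\sim D'$. Then, for every $t\ge0$:
\begin{enumerate}
\item[(a)] $M_t$ is $(\Lambda_t^2/8)$-zCDP.
\item[(b)] For every $\delta\in(0,1)$, $M_t$ is $(\varepsilon,\delta)$-DP with
\[
\varepsilon=\Lambda_t+18\Delta\sqrt{q_t\big(\Lambda_t+\log(1/\delta)\big)}+81\Delta^2q_t .
\]
\item[(c)] $M_t$ is $(\varepsilon,0)$-DP with $\varepsilon=(1+e^{-t})\Delta+(1+26\Delta)r_t$. If Assumption~\ref{as:grad} also holds for all $D\sim D'$, one may take $\varepsilon=(1+e^{-t})\Delta+2G\sqrt{r_t}$.
\end{enumerate}
\end{theorem}

The proof is in Section~\ref{app:DP}.

\begin{remark}
Let $V_D=\frac\beta n\sum_{i=1}^n\ell(\cdot\,;x_i)$ for a smooth loss with values in $[0,1]$, and let $\rho_0$ be uniform. Then $\Delta=2\beta/n$ and $R=\beta$ are valid choices. The guarantee of \citet[Theorem~3]{mm} is $\varepsilon=2\beta/n+2\beta e^{-t}$, which at a fixed runtime does not tend to zero as $n\to\infty$. Part (a) gives the zCDP parameter $\frac{\beta^2}{2n^2}(1+e^{-t}+132\beta e^{-t})^2$. This tends to zero uniformly in $t$ whenever $\beta=o(\sqrt n)$, with no convexity or Lipschitz bound on the loss.
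\end{remark}

\subsection{Utility analysis}

The quantity $r_t$ also governs accuracy, by the following elementary consequence of \eqref{eq:max}.

\begin{proposition}\label{prop:util}
Let $V=\beta f$ with $\beta>0$, let $f_*=\min f$, and suppose that $\osc\log(\rho_0/\pi)\le R$. Then for all $t\ge0$ and $a>0$,
\[
\E_{\rho_t}[f]-f_*\le a+\frac1\beta\Big(\log\frac{\Vol(\Theta)}{\Vol\{f\le f_*+a\}}+r_t\Big).
\]
\end{proposition}

The proof is in Section~\ref{app:util}. For $t\ge\log R$, this is at least as strong as the bound for the exact exponential mechanism in \citet[Proposition~1]{mm}. At these times, Theorem~\ref{thm:DP}(a) is already within an absolute constant of the zCDP parameter $\Delta^2/8$ of that mechanism. The bound \eqref{eq:MM} reaches order $\Delta$ only at time $\log(R/\Delta)$.

\section{Conclusion}

In R\'enyi divergence, the SHK flow responds to a perturbation of size $\Delta$ as an exponential mechanism of sensitivity $\Delta(1+Re^{-t})$ would, up to constants, and this is optimal. The pointwise likelihood ratio has no such stability without further assumptions. The factor $\min\{e^t,R\}$ in Remark~\ref{rem:sharp}, for orders $\alpha>1/\Delta$, is left open. All our results concern the continuum flow, and the privacy of particle approximations needs a separate analysis.

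\appendix

\section{Technical appendices and supplementary material}

\subsection{Assumptions on the potential function and the initialization}\label{app:ass}

The constants $\Delta$, $R$ and $G$ are positive.

\begin{asu}[Size of the perturbation]\label{as:pot}
$\osc(V-V')\le\Delta$.
\end{asu}

\begin{asu}[Initial mismatch]\label{as:init}
$\osc\log(\rho_0/\pi)\le R$ and $\osc\log(\rho_0/\pi')\le R$.
\end{asu}

\begin{asu}[Gradient sensitivity]\label{as:grad}
$\|\nabla V-\nabla V'\|_\infty\le G$.
\end{asu}

\begin{remark}
In the notation of \citet{mm}, one may take $\Delta=\Delta_{\mathrm{pot,osc}}$ or $\Delta=2\Delta_{\mathrm{pot}}$, and $R=\max\{R_0,R_0'\}$. Assumption~\ref{as:grad} is used only for the second bounds in Theorem~\ref{thm:point} and Theorem~\ref{thm:DP}(c).
\end{remark}

\subsection{Proof of theorems}

The upper bounds rest on Proposition~\ref{prop:key}, and the lower bounds on Lemmas~\ref{lem:chain} and~\ref{lem:drift}. These are proved in Section~\ref{app:aux}, independently of the theorems. We fix $t>0$, since the case $t=0$ is trivial, and write $r,q,\Lambda$ for the quantities in \eqref{eq:params}. By Lemma~\ref{lem:smooth}, it suffices to prove the upper bounds for smooth $V,V',\rho_0$.

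\subsubsection{Proof of Theorem \ref{thm:renyi}}\label{app:renyi}

\begin{proof}
\emph{Step 1: interpolation.} After adding a constant to $V'$, the function $h=V'-V$ satisfies $\|h\|_\infty\le\Delta/2$. For $\lambda\in[0,1]$ let $V_\lambda=V+\lambda h$, with Gibbs density $\pi_\lambda$. Let $S^\lambda$ solve \eqref{eq:HJ} for $V_\lambda$, with $S^\lambda_0=\log\rho_0+V_\lambda$. Since oscillation is convex, $\osc S_0^\lambda\le R$. The densities
\[
\rho^\lambda=Z_\lambda^{-1}\exp\big(e^{-t}S^\lambda_t-V_\lambda\big),
\]
where $Z_\lambda$ is the normalizing constant, join $\rho^0=\rho_t$ to $\rho^1=\rho'_t$.

Let $\cD$ be the operator \eqref{eq:D} for $V_\lambda$ and $S^\lambda$. Differentiating \eqref{eq:HJ} in $\lambda$ gives $\partial_\lambda S^\lambda=Q+Y$, where
\[
\cD Q=0,\quad Q_0=h,\qquad\qquad \cD Y=-\nabla h\cdot\nabla S^\lambda,\quad Y_0=0 .
\]
The maximum principle gives $\|Q_t\|_\infty\le\Delta/2$. Put $g=e^{-t}Q_t-h$ and $\xi=e^{-t}Y_t$, both of which depend on $\lambda$. Then
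\begin{equation}\label{eq:score}
\partial_\lambda\log Z_\lambda=\E_{\rho^\lambda}[g+\xi],\qquad
\partial_\lambda\log\rho^\lambda=g+\xi-\E_{\rho^\lambda}[g+\xi],\qquad
\|g\|_\infty\le(1+e^{-t})\frac\Delta2 .
\end{equation}
Let $\nu$ be a bounded probability density. Proposition~\ref{prop:key} gives $|\E_\nu\xi|\le18\Delta\sqrt{r^2+q\KL{\nu}{\pi_\lambda}}$. By \eqref{eq:max}, $\KL{\nu}{\pi_\lambda}\le\KL{\nu}{\rho^\lambda}+r$. Since $qr\le r^2$ and $18\sqrt2\le26$, we obtain
\begin{equation}\label{eq:xi}
|\E_\nu\xi|\le18\Delta\sqrt{2r^2+q\KL{\nu}{\rho^\lambda}}\le26\Delta r+18\Delta\sqrt{q\KL{\nu}{\rho^\lambda}} .
\end{equation}

\emph{Step 2: $\xi$ is sub-Gaussian.} Write $\E=\E_{\rho^\lambda}$ and $a=26\Delta r$. As $q\le r^2$, the first inequality in \eqref{eq:xi} implies $|\E_\nu\xi|\le a\sqrt{1+\KL{\nu}{\rho^\lambda}}$. Hence $|\E\xi|\le a$, and the Gibbs variational formula gives, for all $\mu\in\mathbb R$,
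\[
\log\E e^{\mu\xi}\le\sup_{x\ge0}\big\{|\mu|a\sqrt{1+x}-x\big\}\le1+\frac{\mu^2a^2}{4}.
\]
If $|\mu|a\ge2$, it follows that $\log\E e^{\mu(\xi-\E\xi)}\le|\mu|a+1+\mu^2a^2/4\le\mu^2a^2$. If $|\mu|a\le2$, the power series of $\cosh$ gives
\[
\log\E e^{\mu(\xi-\E\xi)}\le\E[e^{\mu\xi}-1-\mu\xi]\le2\,\E[\cosh(\mu\xi)-1]\le\frac{\mu^2a^2}{2}\,\E\Big[\cosh\frac{2\xi}{a}-1\Big]\le\frac{\mu^2a^2}{2}(e^2-1).
\]
Since $26\sqrt{e^2-1}\le66$, in both cases $\log\E e^{\mu(\xi-\E\xi)}\le\frac12\mu^2(66\Delta r)^2$. Using the variational formula again and optimizing over $\mu$, we get
\begin{equation}\label{eq:xicent}
|\E_\nu\xi-\E\xi|\le66\Delta r\sqrt{2\KL{\nu}{\rho^\lambda}} .
\end{equation}

\emph{Step 3: integration in $\lambda$.} Fix $\nu$ and let $y(\lambda)=\KL{\nu}{\rho^\lambda}$. By \eqref{eq:score}, $y'=\E_{\rho^\lambda}[g+\xi]-\E_\nu[g+\xi]$. Pinsker's inequality for $g$ and \eqref{eq:xicent} for $\xi$ give $|y'|\le\frac12\Lambda\sqrt{2y}$. Therefore
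\begin{equation}\label{eq:y1}
\sqrt{y(1)}\le\sqrt{y(0)}+\Lambda/\sqrt8 .
\end{equation}
Alternatively, apply \eqref{eq:xi} to both $\nu$ and $\rho^\lambda$. With $B=18\Delta\sqrt q$, this gives
\[
|y'|\le(1+e^{-t})\Delta+52\Delta r+B\sqrt y\le\Lambda+B\sqrt y .
\]
The function $\tilde y=y+(1-\lambda)\Lambda$ then satisfies $\tilde y'\le B\sqrt{\tilde y}$, so
\begin{equation}\label{eq:y2}
\sqrt{y(1)}\le\sqrt{y(0)+\Lambda}+B/2 .
\end{equation}

\emph{Step 4: choice of $\nu$.} For $\alpha>1$, take $\nu\propto\rho_t^\alpha(\rho'_t)^{1-\alpha}$. A direct computation shows that
\[
\Ren{\alpha}{\rho_t}{\rho'_t}=y(1)-\frac{\alpha}{\alpha-1}\,y(0).
\]
Since $(x+z)^2\le\frac{\alpha}{\alpha-1}x^2+\alpha z^2$, inequality \eqref{eq:y1} bounds this by $\alpha\Lambda^2/8$. Inequality \eqref{eq:y2} bounds it by
\[
\Lambda+B\sqrt\Lambda+\frac{B^2}{4}+B\sqrt{y(0)}-\frac{y(0)}{\alpha-1}\le\Lambda+B\sqrt\Lambda+\frac{\alpha B^2}{4}\le2\Lambda+\frac{\alpha B^2}{2},
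\]
and $B^2/2=162\Delta^2q$. Letting $\alpha\downarrow1$ gives the case $\alpha=1$.
\end{proof}

\subsubsection{Proof of Theorem \ref{thm:point}}\label{app:point}

\begin{proof}
We keep the notation of Section~\ref{app:renyi}. By \eqref{eq:max}, $|S^1_t-S^0_t|\le R+\Delta/2$. By \eqref{eq:score}, and \eqref{eq:xi} with $\nu=\rho^\lambda$, we have $|\log(Z_1/Z_0)|\le(1+e^{-t})\Delta/2+26\Delta r$. Thus
\[
\Big|\log\frac{\rho_t}{\rho'_t}\Big|\le e^{-t}|S^1_t-S^0_t|+|h|+\Big|\log\frac{Z_1}{Z_0}\Big|\le(1+e^{-t})\Delta+(1+26\Delta)r .
\]
Under Assumption~\ref{as:grad}, the second part of Proposition~\ref{prop:key} gives $\|\xi\|_\infty\le G\min\{\sqrt r,r\sqrt{t/2}\}$. By \eqref{eq:score}, $|\partial_\lambda\log\rho^\lambda|\le(1+e^{-t})\Delta+2\|\xi\|_\infty$. Integrating over $\lambda$ proves the second bound.
\end{proof}

\subsubsection{Proof of Theorem \ref{thm:lower}}\label{app:lower}

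The examples are first built on a finite set. A \emph{chain} on $\{0,\dots,n\}$ consists of masses $p_0,\dots,p_n>0$, conductances $c_1,\dots,c_n\ge0$ and initial values $f_0,\dots,f_n\in[0,R]$. With $c_0=c_{n+1}=0$, its flow is
\begin{equation}\label{eq:chain}
p_i\dot U_i=c_i(U_{i-1}-U_i)+c_{i+1}(U_{i+1}-U_i)-p_iU_i\log U_i,\qquad U_i(0)=e^{f_i}.
\end{equation}
By comparison, $0\le\log U_i(\tau)\le Re^{-\tau}$. We put $Z=\sum_ip_iU_i(t)$ and $\varrho(i)=p_iU_i(t)/Z$.

A \emph{perturbation} of the chain is given by numbers $0<h_*\le\min\{\Delta,R\}$ and $h_i\in[0,h_*]$ with $f_i+h_i\le R$. The perturbed chain has data
\[
p'_i=e^{-h_i}p_i,\qquad c'_i=e^{-h_*}c_i,\qquad f'_i=f_i+h_i ,
\]
and we mark its quantities with a prime. Lemma~\ref{lem:chain} shows that $\Worst_\alpha(\Delta,R,t)\ge\Ren{\alpha}{\varrho}{\varrho'}$.

For $N\ge2$ and $|x|\le1$, the \emph{drift chain} $\mathcal C(N,x)$ lives on $\{0,\dots,N\}$. With $k=Ne^x/t$, its masses and conductances are
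\[
p_0=100N^2,\qquad p_i=2^{-i}\ \ (1\le i<N),\qquad p_N=2^{1-N},\qquad c_i=2^{1-i}k .
\]
Its initial values are $f_0=R$ and $f_i=0$ for $i\ge1$. Note that $\sum_{i\ge1}p_i=1$.

\begin{proof}[Proof of (a)]
Fix $0<x\le\min\{1,\Delta/2\}$. Perturb $\mathcal C(N,x)$ with $h_*=\Delta$, $h_0=0$ and $h_i=\Delta-2x$ for $i\ge1$. At the sites $i\ge1$, the perturbed chain has the jump rates of $\mathcal C(N,-x)$. As $N\to\infty$, Lemma~\ref{lem:drift} gives
\[
\log U_N(t)\to r,\qquad\limsup_N\log U'_N(t)\le e^{-t}(\Delta-2x),\qquad Z/Z'\to1 .
\]
Since $p_N/p'_N=e^{\Delta-2x}$, we get $\liminf_N\log(\varrho(N)/\varrho'(N))\ge(1-e^{-t})(\Delta-2x)+r$. Now let $x\downarrow0$.
\end{proof}

\begin{proof}[Proof of (b)]
\emph{Step 1: $\Worst_\alpha\ge c\min\{\alpha\Lambda^2,\Lambda\}$.} For $k\in[1/2,1]$, consider the two-site system
\[
\dot u_\pm=k(u_\mp-u_\pm)-u_\pm\log u_\pm,\qquad u_-(0)=1,\quad u_+(0)=e^{1/2}.
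\]
Let $m_k=(u_++u_-)/2$ and $d=\frac12\log(u_+/u_-)$. With $\psi(d)=d\tanh d-\log\cosh d$, we have
\[
\dot d=-k\sinh2d-d,\qquad \partial_\tau\big(e^\tau\log m_k\big)=-e^\tau\psi(d).
\]
Here $d>0$, so $\psi'(d)=d/\cosh^2d>0$. The derivative $v=\partial_kd$ solves $\dot v=-(2k\cosh2d+1)v-\sinh2d$ with $v(0)=0$, so $v<0$ for $\tau>0$. Hence, for $t\ge1$,
\begin{equation}\label{eq:two}
e^t\,\partial_k\log m_k(t)=\int_0^te^\tau\psi'(d)|v|\,d\tau\ge\min_{1/2\le k\le1}\int_0^1e^\tau\psi'(d)|v|\,d\tau=c>0 .
\end{equation}

Let $N=\lfloor R\rfloor\ge R/2$. On $\{0,\dots,N\}$ take $p_i=2^{-N}\binom Ni$, $c_i=kip_i$ and $f_i=i/2$. Then $c_{i+1}=k(N-i)p_i$, and one checks that $U_i=u_-^{N-i}u_+^i$ solves \eqref{eq:chain}. Its total mass $\sum_ip_iU_i$ is $m_k^N$. Set $k=1$ and add a site $N+1$ with $c_{N+1}=0$, $f_{N+1}=0$ and $p_{N+1}=m_1(t)^N$. Then $\varrho(N+1)=1/2$.

Perturb this chain with $h_*=\Delta$, $h_{N+1}=0$ and $h_i=\Delta/2$ for $i\le N$. This is allowed because $f_i+h_i\le(R+1)/2\le R$. On $\{0,\dots,N\}$, the rate $k$ becomes $k'=e^{-\Delta/2}$, and the total mass at time $t$ becomes $e^{-(1-e^{-t})\Delta/2}m_{k'}(t)^N$. So $\varrho'(N+1)=1/(1+e^{-y})$, where, by \eqref{eq:two},
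\[
y=(1-e^{-t})\frac\Delta2+N\log\frac{m_1(t)}{m_{k'}(t)}\ge c\,\Delta(1+r)\ge c\Lambda .
\]
Merging the sites $0,\dots,N$ and using the data processing inequality, we find
\[
\Ren{\alpha}{\varrho}{\varrho'}\ge\log\cosh\frac y2+\frac1{\alpha-1}\log\cosh\frac{(\alpha-1)y}{2}\ge c\min\{\alpha y^2,y\}.
\]
The second summand is read as $0$ when $\alpha=1$. The last inequality follows from $\log\cosh z\ge\frac13\min\{z^2,z\}$ for $z\ge0$.

\emph{Step 2: $\Worst_\alpha\ge c\min\{\alpha\Delta^2e^{-t}r,\ r\}$.} Let $x_*=1200e^t/(\alpha\Delta)$. If $x_*>1$, then $\alpha\Delta^2e^{-t}r\le C\min\{\alpha\Lambda^2,\Lambda\}$, and Step~1 suffices. Assume that $x_*\le1$, which forces $\alpha\ge2$. Put $x_0=\max\{x_*,\Delta\}\le1$ and $N=\lceil48R/x_0^2\rceil$, so that $e^{-Nx_0^2/12}\le e^{-4R}$.

Let $\Gamma(x)=\log\varrho(N)$ for the chain $\mathcal C(N,x)$. By Lemma~\ref{lem:drift},
\[
e^t\log U_N(t)\ge0.95R\ \text{ at }x=x_0,\qquad e^t\log U_N(t)\le\log(1+e^{-3R})\le0.05R\ \text{ at }x=-x_0 .
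\]
By the same lemma, $\log Z$ varies with $x$ by at most $r/100$. Thus $\Gamma(x_0)-\Gamma(-x_0)\ge r/2$. Divide $[-x_0,x_0]$ into $\lceil2x_0/\Delta\rceil\le3x_0/\Delta$ equal intervals. One of them, say $[x',x]$, satisfies $\Gamma(x)-\Gamma(x')\ge r\Delta/(6x_0)$. The chain $\mathcal C(N,x')$ is the perturbation of $\mathcal C(N,x)$ with $h_*=x-x'\le\Delta$ and all $h_i=0$.

Since $N\ge48R\ge48$, we have $\varrho(N)\ge2^{-N}e^{-r}/(101N^2)\ge e^{-N}$. Also $N\le49R/x_0^2$. Keeping only the site $N$ in the definition of the R\'enyi divergence, and using $x_0\ge x_*$,
\[
\Ren{\alpha}{\varrho}{\varrho'}\ge\log\frac{\varrho(N)}{\varrho'(N)}+\frac{\log\varrho(N)}{\alpha-1}\ge\frac{r\Delta}{6x_0}-\frac{98R}{\alpha x_0^2}\ge\frac{r\Delta}{12x_0}=\frac1{12}\min\Big\{\frac{\alpha\Delta^2e^{-t}r}{1200},\ r\Big\}.
\]

\emph{Step 3.} If $\alpha\Lambda^2\le\Lambda$, Step~1 proves (b). Otherwise, Steps~1 and~2 give $\Worst_\alpha\ge c(\Lambda+\min\{\alpha\Delta^2e^{-t}r,r\})$. This proves (b) because $\Lambda\ge\Delta$.
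\end{proof}

\subsubsection{Application to Differential Privacy results}\label{app:DP}

\begin{proof}[Proof of Theorem~\ref{thm:DP}]
Parts (a) and (c) follow at once from Theorems~\ref{thm:renyi} and~\ref{thm:point}. For (b), let $\rho_t=\rho_t^D$ and $\rho'_t=\rho_t^{D'}$, and let $U$ be measurable. There is nothing to prove unless $\rho_t(U)>\delta$. In that case, apply \eqref{eq:y2} with $\nu=\mathbf 1_U\rho_t/\rho_t(U)$. We have $y(0)=-\log\rho_t(U)\le\log(1/\delta)$, and Jensen's inequality gives $y(1)\ge-\log\rho'_t(U)$. Hence
\[
\log\frac{\rho_t(U)}{\rho'_t(U)}\le y(1)-y(0)\le\Lambda+B\sqrt{\Lambda+\log(1/\delta)}+\frac{B^2}{4},\qquad B=18\Delta\sqrt q .\qedhere
\]
\end{proof}

\subsubsection{Auxiliary results}\label{app:aux}

\begin{lemma}[Smooth approximation]\label{lem:smooth}
For smooth $V$ and $S_0$, equation \eqref{eq:HJ} has a unique smooth solution on $[0,\infty)\times\Theta$. It depends smoothly on any parameter on which the data depend smoothly. If $S$ is a $C^{1,2}$ solution for $V\in C^2$, and smooth data $(V^n,S_0^n)$ converge to $(V,S_0)$ in $C^1$, then $S^n_t\to S_t$ uniformly for every $t$.
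\end{lemma}

\begin{proof}
The equation for $u$ is semilinear and uniformly parabolic, and \eqref{eq:max} keeps $u$ in a compact subset of $(0,\infty)$. The first two assertions are therefore standard. The difference $E=S^n-S$ solves
\[
\partial_\tau E=L^nE+e^{-\tau}\nabla(S^n+S)\cdot\nabla E-\nabla(V^n-V)\cdot\nabla S ,
\]
where $L^n$ is the generator for $V^n$. The maximum principle gives
\[
\|E_t\|_\infty\le\|E_0\|_\infty+t\,\|\nabla(V^n-V)\|_\infty\sup_{\tau\le t}\|\nabla S_\tau\|_\infty\to0 .\qedhere
\]
\end{proof}

If $V$, $V'$ and $\log\rho_0$ are approximated in $C^1$ by smooth functions, then $\Delta,R,G$ change by $o(1)$, while $\log\rho_t$ and $\log\rho'_t$ converge uniformly. So the upper bounds, and also \eqref{eq:y2}, pass to the limit.

\begin{proposition}[Linear response]\label{prop:key}
Let $V,S_0,h$ be smooth, with $\osc S_0\le R$. Let $S$ solve \eqref{eq:HJ}, and let $Y$ solve $\cD Y=-\nabla h\cdot\nabla S$ with $Y_0=0$. For every $t>0$ and every bounded probability density $\nu$,
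\[
|\E_\nu Y_t|\le36\,\|h\|_\infty K,\qquad K=\sqrt{R^2+R\min\{e^t,R\}\KL{\nu}{\pi}} .
\]
Moreover, $\|Y_t\|_\infty\le\|\nabla h\|_\infty\min\{\sqrt{Re^t},\,R\sqrt{t/2}\}$.
\end{proposition}

The proof uses three lemmas, which share the following setup. Adding a constant to $S$ changes neither $\cD$ nor $Y$, so by \eqref{eq:max} we may assume that $0\le S\le R$. By bounded almost everywhere approximation, we may assume that $\nu$ is smooth and positive. Let $m_\tau$, for $0\le\tau\le t$, solve the adjoint equation
\[
-\partial_\tau m=\nabla\cdot\Big(m\nabla\log\frac m\pi-2m\nabla s\Big),\qquad m_t=\nu .
\]
This is a Fokker--Planck equation in reversed time, so each $m_\tau$ is a smooth positive probability density. Write $\av f=\av f_\tau=\int f_\tau\,dm_\tau$, and set
\[
H=\partial_\tau S,\qquad\gamma=e^{-\tau}|\nabla S|^2,\qquad b=\nabla\log\frac m\pi-\nabla s,\qquad w(\tau)=\min\{e^\tau,R\}.
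\]
We use $w\le R\le K$ without comment. From \eqref{eq:HJ} and its time derivative,
\begin{equation}\label{eq:DS}
\cD S=-\gamma,\qquad\cD H=-\gamma .
\end{equation}
The operator $\cD$ obeys the rules
\[
\cD(fg)=f\cD g+g\cD f-2\nabla f\cdot\nabla g,\qquad \cD\Phi(f)=\Phi'(f)\cD f-\Phi''(f)|\nabla f|^2 .
\]
Integration by parts gives, for smooth $f$,
\begin{align}
\frac{d}{d\tau}\av f&=\av{\cD f},\label{eq:dual}\\
\av{\cA f}&=\av{(\nabla s-b)\cdot\nabla f},\label{eq:ibpA}\\
\av{fH}&=-\av{\nabla f\cdot\nabla S}-\av{f\,b\cdot\nabla S}.\label{eq:ibpH}
\end{align}
For \eqref{eq:ibpH} we used $H=LS+\nabla s\cdot\nabla S$.

\begin{lemma}[Energy estimates]\label{lem:energy}
Let $\cE=\av{|\nabla S|^2}/(4w)+\av{|b||\nabla S|}$. With all integrals taken over $[0,t]$,
\[
\int\av\gamma\le R,\quad\int\av{|\nabla S|^2}\le\frac{R^2}2,\quad\int w\av{|b|^2}\le\frac{K^2}R,\quad\int\av{|b||\nabla S|}\le\frac54K,\quad\int\cE\le2K .
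\]
\end{lemma}

\begin{proof}
The first two bounds follow from \eqref{eq:dual} and $0\le S\le R$, because $\cD S=-\gamma$ and $\cD(S^2)=-2S\gamma-2|\nabla S|^2$.

The adjoint equation reads $\partial_\tau m=-\nabla\cdot(m(b-\nabla s))$, and $\nabla\log(m/\pi)=b+\nabla s$. Hence
\[
\frac{d}{d\tau}\KL{m_\tau}{\pi}=\av{|b|^2}-\av{|\nabla s|^2}.
\]
Multiply by $w$ and integrate by parts in time. Since $w$ is nondecreasing, relative entropy is nonnegative, and $w|\nabla s|^2\le\gamma$, we get
\[
\int w\av{|b|^2}\le w(t)\KL{\nu}{\pi}+R=\frac{K^2}{R}.
\]
Finally, $1/w\le e^{-\tau}+1/R$, so $\int\av{|\nabla S|^2}/w\le3R/2$. The Cauchy--Schwarz inequality gives the fourth bound, as $\sqrt{3/2}\le5/4$. Then $\int\cE\le\frac38R+\frac54K\le2K$.
\end{proof}

\begin{lemma}[The time derivative]\label{lem:H}
For $0\le a<\tau\le t$,
\[
(\tau-a)\av{|H|}_\tau\le w(\tau)+\int_a^\tau\cE\,d\sigma+\int_a^\tau(\sigma-a)\av\gamma\,d\sigma .
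\]
\end{lemma}

\begin{proof}
Fix $\tau$ and let $\Phi(y)=\sqrt{w(\tau)^2+y^2}$. Then $|\Phi'|\le1$, and $0\le\Phi''\le1/w(\tau)\le1/w(\sigma)$ for $\sigma\le\tau$. By \eqref{eq:DS}, the function $\chi_\sigma=(\sigma-a)H_\sigma$ satisfies $\cD\chi=H-(\sigma-a)\gamma$. Apply \eqref{eq:dual}, and then \eqref{eq:ibpH} with $f=\Phi'(\chi)$:
\[
\frac{d}{d\sigma}\av{\Phi(\chi)}=-\big\langle\Phi''(\chi)\big(\nabla\chi\cdot\nabla S+|\nabla\chi|^2\big)\big\rangle-\av{\Phi'(\chi)\,b\cdot\nabla S}-(\sigma-a)\av{\Phi'(\chi)\gamma}.
\]
Since $-\nabla\chi\cdot\nabla S-|\nabla\chi|^2\le|\nabla S|^2/4$, the right side is at most $\cE+(\sigma-a)\av\gamma$. Integrate over $[a,\tau]$, and use $\Phi(\chi_a)=w(\tau)$ and $\Phi(y)\ge|y|$.
\end{proof}

Lemma~\ref{lem:H} bounds $\av{|H|}$ by a multiple of $1/(\tau-a)$, which is integrable neither at $a$ nor at infinity. The next lemma removes both divergences by using that $h$ does not depend on time.

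\begin{lemma}[Short intervals and late intervals]\label{lem:interval}
Let $\|h\|_\infty\le1$ and $0\le a<a'\le t$. If $a'-a\le1$ or $e^a\ge R$, then
\[
\Big|\int_a^{a'}\av{hH}\,d\tau\Big|\le\frac{31}2K .
\]
\end{lemma}

\begin{proof}
Put $\ell=a'-a$ and $\kappa(\tau)=e^{-\tau}w(\tau)=\min\{1,Re^{-\tau}\}$. If $e^a\ge R$, then $\kappa\le e^{-(\tau-a)}$ and $(\tau-a)e^{-\tau}\le1/R$ for $\tau\ge a$. So under either hypothesis we have, on $[a,a']$,
\begin{equation}\label{eq:kappa}
(\tau-a)\kappa\le\min\{1,\ell\},\qquad\int_a^{a'}\kappa\le1,\qquad\int_a^{a'}(\tau-a)\kappa\le1,\qquad w(a')\le e\,w(a).
\end{equation}
Also $\int_a^{a'}(\tau-a)\av\gamma\le R$, by the first bound of Lemma~\ref{lem:energy} if $\ell\le1$ and by the second if $e^a\ge R$. Lemma~\ref{lem:H} therefore gives
\begin{equation}\label{eq:4K}
(\tau-a)\av{|H|}_\tau\le4K\qquad(a\le\tau\le a').
\end{equation}

\emph{Step 1: a commutation identity.} Let $z=\partial_\tau s=e^{-\tau}(H-S)$, and define $\cT f=\partial_\tau f+zf$. By \eqref{eq:DS}, $\cD z=-z$. For smooth $f$,
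\[
\cD\partial_\tau f=\partial_\tau\cD f+2\nabla z\cdot\nabla f,\qquad\cD(zf)=z\cD f-zf-2\nabla z\cdot\nabla f .
\]
The gradient terms cancel in the sum, which leaves
\begin{equation}\label{eq:comm}
\cD\cT f=\cT\cD f-zf .
\end{equation}
Let $F=e^\tau(1-e^{-s})$. Then $\cT F=F+e^\tau z=H-(S-F)$. Since $0\le s\le Re^{-\tau}$, we have
\[
0\le F\le\min\{e^\tau,S\}\le w,\qquad0\le S-F\le\min\{S,Ss/2\}\le R\kappa .
\]
Let $\phi$ solve $\cD\phi=hF$ on $[a,a']$, with $\phi_a=0$. By the maximum principle,
\begin{equation}\label{eq:phi}
|\phi_\tau|\le(\tau-a)w(\tau),\qquad\text{that is,}\qquad e^{-\tau}|\phi_\tau|\le(\tau-a)\kappa(\tau).
\end{equation}
As $h$ does not depend on time, \eqref{eq:comm} gives $\cD\cT\phi=hH-h(S-F)-z\phi$. Moreover $(\cT\phi)_a=hF_a$. By \eqref{eq:dual}, for $\sigma\in[a,a']$,
\[
\int_a^\sigma\av{hH}\,d\tau=\av{\cT\phi}_\sigma-\av{hF}_a+\int_a^\sigma\av{h(S-F)}\,d\tau+\int_a^\sigma\av{z\phi}\,d\tau .
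\]
The second and third terms on the right are each at most $R$ in absolute value. By \eqref{eq:phi} and \eqref{eq:4K}, $\av{|z\phi|}\le\kappa\,(4K+(\tau-a)R)$. By \eqref{eq:kappa}, the last term is then at most $4K+R$ in absolute value. Thus
\begin{equation}\label{eq:7K}
\Big|\int_a^\sigma\av{hH}\,d\tau\Big|\le|\av{\cT\phi}_\sigma|+7K .
\end{equation}

\emph{Step 2: averaging the endpoint term.} At time $\sigma$ we have $\cT\phi=\cA\phi+hF+e^{-\sigma}\phi(H-S)$. Apply \eqref{eq:ibpA} and \eqref{eq:ibpH} with $f=\phi$. The two terms $\av{\nabla s\cdot\nabla\phi}$ cancel, and
\[
\av{\cT\phi}=-\av{b\cdot\nabla\phi}-e^{-\sigma}\av{\phi\,b\cdot\nabla S}+\av{hF}-e^{-\sigma}\av{\phi S}.
\]
By \eqref{eq:phi} and \eqref{eq:kappa},
\[
|\av{\cT\phi}|\le\av{|b||\nabla\phi|}+\ell\av{|b||\nabla S|}+2R .
\]
From $\cD(\phi^2)=2\phi hF-2|\nabla\phi|^2$ and \eqref{eq:dual}, we get
\[
\int_a^{a'}\av{|\nabla\phi|^2}\le\int_a^{a'}\av{\phi hF}\le\tfrac12\ell^2w(a')^2 .
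\]
By \eqref{eq:kappa}, this implies $\int_a^{a'}\av{|\nabla\phi|^2}/w\le\frac e2\ell^2R$. Lemma~\ref{lem:energy} and the Cauchy--Schwarz inequality now give $\int_a^{a'}\av{|b||\nabla\phi|}\le\sqrt{e/2}\,\ell K\le\frac54\ell K$. Consequently,
\begin{equation}\label{eq:92K}
\frac1\ell\int_a^{a'}|\av{\cT\phi}_\sigma|\,d\sigma\le\frac54K+\frac54K+2R\le\frac92K .
\end{equation}

\emph{Step 3.} By Fubini's theorem,
\[
\int_a^{a'}\av{hH}\,d\tau=\frac1\ell\int_a^{a'}\!\!\int_a^\sigma\av{hH}\,d\tau\,d\sigma+\frac1\ell\int_a^{a'}(\tau-a)\av{hH}\,d\tau .
\]
In absolute value, the first term is at most $\frac{23}2K$ by \eqref{eq:7K} and \eqref{eq:92K}. The second is at most $4K$ by \eqref{eq:4K}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:key}]
By \eqref{eq:dual} and \eqref{eq:ibpH},
\begin{equation}\label{eq:rep}
\E_\nu Y_t=-\int_0^t\av{\nabla h\cdot\nabla S}\,d\tau=\int_0^t\av{hH}\,d\tau+\int_0^t\av{h\,b\cdot\nabla S}\,d\tau .
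\end{equation}
For the first bound we may assume, by linearity, that $\|h\|_\infty=1$. The last integral is at most $\frac54K$ in absolute value. Put $t_1=\min\{t,1\}$ and $t_2=\min\{t,\max\{1,\log R\}\}$. Each of the intervals $[0,t_1]$ and $[t_2,t]$ is either a point or covered by Lemma~\ref{lem:interval}. For $t_1<\tau<t_2$ we have $\tau>1$ and $w(\tau)=e^\tau$. Apply Lemma~\ref{lem:H} with $a=\tau-1$, and integrate in $\tau$:
\[
\int_{t_1}^{t_2}\av{|H|}\,d\tau\le\int_{t_1}^{t_2}e^\tau d\tau+\int_0^t\cE+\frac12\int_0^t\av\gamma\le R+2K+\frac R2\le\frac72K .
\]
In total, $|\E_\nu Y_t|\le(31+\frac72+\frac54)K\le36K$.

For the second bound, the first equality in \eqref{eq:rep} gives $|\E_\nu Y_t|\le\|\nabla h\|_\infty\int_0^t\av{|\nabla S|}$. By the Cauchy--Schwarz inequality and the first two bounds of Lemma~\ref{lem:energy}, this integral is at most $\min\{\sqrt{Re^t},R\sqrt{t/2}\}$. Take the supremum over $\nu$.
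\end{proof}

The last two lemmas concern the chains defined in Section~\ref{app:lower}.

\begin{lemma}[Chains are limits of flows on the circle]\label{lem:chain}
For every chain, every perturbation of it, and every $\alpha\in[1,\infty]$, we have $\Worst_\alpha(\Delta,R,t)\ge\Ren{\alpha}{\varrho}{\varrho'}$.
\end{lemma}

\begin{proof}
For small $\eta>0$, take consecutive arcs $I_0,J_1,I_1,\dots,J_n,I_n$ of length $\eta$, and let $J_0$ be the rest of the circle. Consider the step function equal to $p_i/\eta$ on $I_i$ and to $\eta(c_i+\eta)$ on $J_i$. Mollifying it on a sufficiently small scale gives a smooth $\omega>0$ such that, as $\eta\to0$,
\begin{equation}\label{eq:omega}
\int_{I_i}\omega\to p_i,\qquad\int_{I_i}\frac1\omega\to0,\qquad\int_{J_i}\omega\to0,\qquad\hat c_i:=\Big(\int_{J_i}\frac1\omega\Big)^{-1}\to c_i .
\end{equation}
The convex set $\{(f,h):0\le h\le h_*,\ f\ge0,\ f+h\le R\}$ contains $(0,h_*)$ and all the points $(f_i,h_i)$. Choose a smooth map $(f,h)$ from the circle into this set that equals $(f_i,h_i)$ on $I_i$. On each $J_i$, let it equal $(0,h_*)$, except on two end pieces that carry at most a fraction $\eta$ of $\int_{J_i}1/\omega$. Set
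\[
V=-\log\omega,\qquad V'=V+h,\qquad\rho_0\propto e^f\omega .
\]
Assumptions~\ref{as:pot} and~\ref{as:init} hold. The weight $\omega'=e^{-h}\omega$ satisfies \eqref{eq:omega} with the perturbed data, and $\rho_0\propto e^{f+h}\omega'$.

We show that $\rho_t(I_i)\to\varrho(i)$ and $\rho_t(J_i)\to0$. The same argument applies to $\rho'_t$. The lemma then follows from the data processing inequality for the partition $\{I_i\cup J_i\}$.

We have $\rho_\tau\propto u_\tau\omega$, where $u\ge1$ solves \eqref{eq:HJ} with $u_0=e^f$. Define $\tilde u$ to equal $U_i$ on $I_i$, and extend it continuously across $J_i$ by $\omega\,\partial_\theta\tilde u=\hat c_i(U_i-U_{i-1})$, with indices modulo $n+1$. Then $\tilde u\ge1$, and $\tilde u$ and $\partial_\tau\tilde u$ are bounded for $\tau\le t$, uniformly in $\eta$.

For $\varphi\in H^1$, let $\|\varphi\|_*^2=\int(\varphi^2+|\partial_\theta\varphi|^2)\omega$, and let $\varphi_i$ be the $\omega$-average of $\varphi$ over $I_i$. By \eqref{eq:omega} and the Cauchy--Schwarz inequality, $|\varphi_i|=O(1)\|\varphi\|_*$ and $\sup_{I_i}|\varphi-\varphi_i|=o(1)\|\varphi\|_*$. Therefore, uniformly in $\varphi$ and $\tau\le t$,
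\begin{multline*}
\int\big[(\partial_\tau\tilde u+\tilde u\log\tilde u)\varphi+\partial_\theta\tilde u\,\partial_\theta\varphi\big]\omega\\
=\sum_ip_i(\dot U_i+U_i\log U_i)\varphi_i+\sum_ic_i(U_i-U_{i-1})(\varphi_i-\varphi_{i-1})+o(1)\|\varphi\|_* .
\end{multline*}
The two sums cancel by \eqref{eq:chain}. The left side vanishes if $\tilde u$ is replaced by $u$. Subtract, and take $\varphi=\tilde u-u$. Since $x\log x$ is increasing on $[1,\infty)$,
\[
\frac12\frac{d}{d\tau}\int\varphi^2\omega+\int|\partial_\theta\varphi|^2\omega\le o(1)\|\varphi\|_*\le\|\varphi\|_*^2+o(1).
\]
At time $0$, the function $\varphi$ is bounded and vanishes on every $I_i$, so $\int\varphi^2\omega=o(1)$. By Gronwall's inequality the same holds at time $t$. Hence $\int_{I_i}u_t\omega\to p_iU_i(t)$ and $\int_{J_i}u_t\omega\to0$, as required.
\end{proof}

\begin{lemma}[Estimates for chains]\label{lem:drift}
Given a chain on $\{0,\dots,N\}$, let $X$ be the Markov process started at $N$ with jump rates $k_{i,i-1}=c_i/p_i$ and $k_{i,i+1}=c_{i+1}/p_i$. Then
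\begin{equation}\label{eq:sandwich}
\E f_{X_t}\le e^t\log U_N(t)\le\log\E e^{f_{X_t}},\qquad
e^{-t}\,\frac{\sum_ip_if_i}{\sum_ip_i}\le\log\frac{Z}{\sum_ip_i}\le r .
\end{equation}
For the drift chain $\mathcal C(N,x)$, the hitting time $T_0$ of the site $0$ satisfies
\begin{equation}\label{eq:hit}
\Pp(T_0\le t)\le e^{-Nx^2/12}\quad\text{if }x\le0,\qquad\Pp(T_0>t)\le e^{-Nx^2/12}\quad\text{if }x\ge0 .
\end{equation}
For this chain we also have $e^{-0.03/N}\,\Pp(T_0\le t)\le\Pp(X_t=0)\le\Pp(T_0\le t)$.
\end{lemma}

\begin{proof}
Let $\mathcal Q$ be the generator of $X$, and let $S_i=e^\tau\log U_i$. Then
\[
\dot S_i=\sum_jk_{ij}\,e^\tau\big(e^{e^{-\tau}(S_j-S_i)}-1\big).
\]
By convexity, $y\le e^\tau(e^{e^{-\tau}y}-1)\le e^y-1$ for all real $y$. Hence $\dot S\ge\mathcal QS$ and $\frac{d}{d\tau}e^S\le\mathcal Qe^S$, which gives the first pair of bounds in \eqref{eq:sandwich}. By reversibility, $\sum_ip_iS_i$ is nondecreasing. Jensen's inequality and $S_i\le R$ then give the second pair.

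In $\mathcal C(N,x)$, a site $1\le i<N$ has downward rate $2k$ and upward rate $k$, and the site $N$ has downward rate $k$. So at every site $i\ge1$, the drift is $-k$ and the total rate is at most $3k$. Let $M_\tau=X_{\tau\wedge T_0}-N+k(\tau\wedge T_0)$. For $|\mu|\le1$ we have $e^\mu-1-\mu\le\mu^2$, so $\exp(\mu M_\tau-3k\mu^2\tau)$ is a supermartingale.

We have $M_t\le kt-N$ on $\{T_0\le t\}$, and $M_t\ge kt-N$ on $\{T_0>t\}$. Take $\mu=(kt-N)/(6kt)\in[-1,1]$. Markov's inequality bounds each probability in \eqref{eq:hit}, for the stated sign of $x$, by
\[
\exp\Big(-\frac{(kt-N)^2}{12kt}\Big)=\exp\Big(-\frac N{12}\big(e^{x/2}-e^{-x/2}\big)^2\Big)\le e^{-Nx^2/12}.
\]
Finally, the rate of leaving $0$ satisfies $k_{0,1}t=e^x/(100N)\le0.03/N$. The last assertion follows from the strong Markov property at $T_0$.
\end{proof}

\subsubsection{Proof of Utility analysis}\label{app:util}

\begin{proof}[Proof of Proposition~\ref{prop:util}]
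By \eqref{eq:max},
\[
r_t\ge\KL{\rho_t}{\pi}=\int\rho_t\log\rho_t\,d\theta+\beta\,\E_{\rho_t}[f]+\log\int e^{-\beta f}d\theta .
\]
By Jensen's inequality, the first term on the right is at least $-\log\Vol(\Theta)$. The last term is at least $\log\Vol\{f\le f_*+a\}-\beta(f_*+a)$. Rearranging gives the claim.
\end{proof}

\end{document}
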